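# Resizing Network Snapshots: When Node and Message Counts Can Be Removed as Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshots of a dynamic network differ in their numbers of nodes and messages, which confounds the statistics used to compare them. We ask when one snapshot can be *resized*, that is, turned into a graph of another size that is within a vanishing fraction of edits of a true sample from the same unknown model. Resizing corrects all statistics that are stable under edits at once. We assume only that no pair of nodes has more than a fixed multiple of the average message probability. At bounded average degree, the node count can be raised or lowered arbitrarily provided the degree does not increase. This condition is necessary when the target degree exceeds one. At growing degree, resizing is possible if the target degree is negligible compared with both the source degree and the logarithm of the source node count. Above logarithmic degree, nothing improves on discarding nodes and messages.

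**Table I. Glossary of terms**

| Term | Meaning |
|---|---|
| $n,\ m,\ d=2m/n$ | Node count, message count, average degree |
| $K$ | Kernel of the underlying model |
| $P^K_{n,s}$ | Law of a Poisson snapshot with $n$ nodes and rate $s$ |
| $D_n(K,K';s)$ | Edit distance per node between two such laws |
| $Z,\ F$ | Likelihood ratio, and the limit of $n^{-1}E\log Z$ |
| $\langle\cdot\rangle,\ \mathrm{Cov}$ | Posterior mean and covariance |
| $\mu_i,\ \pi$ | Belief about node $i$, and the limiting belief distribution |
| $\varphi(z)$ | $z\log z-z+1$ |

## 1. Introduction

Suppose that a message network is recorded on two days, and that ten times as many accounts are sampled on the second. We want to decide whether the pattern of communication has changed. Most statistics will differ between the two days even when it has not.

La Fond, Neville and Gallagher [1] modeled this problem by sampling nodes and then messages from a hidden matrix $P^*$. They proposed three *Size Consistent* statistics, which converge as the sample exhausts the nodes and the message count grows without limit. The same confounding is documented for brain networks [2] and in recent work on change detection [3].

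We look for one correction that serves every edit-stable statistic and still works when each node sends only a few messages: convert each snapshot to a standard size. The obvious conversion is *thinning*, which discards nodes and messages at random. It cannot enlarge a graph, and keeping a tenth of the nodes leaves a tenth of the degree. Other ways of rescaling graphs have been evaluated empirically [4, 5]. Related guarantees are known for independent samples [6] and stationary processes [7].

Estimating the model consistently is not an option, because this requires growing degree [8]. At bounded degree, different models can generate indistinguishable graphs [9]. The difficulty is that two models might agree at the observed node count and disagree at the target count. Bollobás and Riordan [10] asked when two kernels give similar sparse graphs. Mossel, Sly and Sohn [11] compare block models with the Erdős–Rényi model, and obtain exponentially accurate tests along a subsequence of sizes. We need a statement about arbitrary pairs of models at all large sizes.

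The contributions of this work are as follows.

- Two bounded kernels that agree up to $o(n)$ edits along one sequence of node counts agree along all of them (Theorem 5.1).
- At bounded degree, a snapshot can be resized to any large node count with no loss of degree, uniformly over the model (Theorem 6.1). The degree cannot be raised to a value above one (Theorem 6.3).
- At growing degree there is a barrier at the logarithm of the node count (Theorems 6.2 and 6.4).
- A Size Consistent version of Graph Edit Distance detects every change that moves an edit-stable statistic by a constant per node (Theorem 7.1).

## 2. Problem Definition and Data Model

A *kernel* is a bounded symmetric measurable function $K:[0,1]^2\to[0,\infty)$. It acts on functions and measures by integration. We write $(f,g)=\int fg$, and $\|\cdot\|$ for the $L^2$ norm.

Fix $b\ge3$, and let $\mathcal K$ be the set of kernels with mean one and $K\le b$. The matrix $P^*$ of [1] is the step kernel with values $|V^*|^2p^*_{ij}$. We do not restrict its rank or the population size $|V^*|$.

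A *snapshot of size* $(n,m)$ is generated as follows.

- Draw hidden types $x_1,\dots,x_n$ independently and uniformly from $[0,1]$.
- Draw $m$ independent messages, choosing a pair $i\ne j$ with probability proportional to $K(x_i,x_j)$, or uniformly if all these values vanish.
- Record the number $w_{ij}$ of messages on each pair.

Nodes are thus drawn with replacement. This agrees asymptotically with [1] when $|V^*|\gg n^2$.

Let $\mathrm{GED}(G,G')=\sum_{i\le j}|w_{ij}-w'_{ij}|$. The *edit distance between two laws* is the least expected GED over their couplings. A statistic is *Lipschitz* if one edit changes it by at most one. Examples are the maximum cut, the minimum bisection and the number of components. By Kantorovich duality, the edit distance is the supremum of the differences in mean of Lipschitz statistics.

We consider sequences of sizes with $n,n'\to\infty$. The degrees $d=2m/n$ and $d'=2m'/n'$ are bounded away from zero and satisfy $d=o(n)$ and $d'=o(n')$.

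**Problem definition.** Size $(n,m)$ is *Resizable* to $(n',m')$ if some randomized procedure, which does not know $K$, maps a snapshot of size $(n,m)$ to a graph whose law is within edit distance $o(m')$ of a snapshot of size $(n',m')$, uniformly over $K\in\mathcal K$.

It is convenient to use the *Poisson snapshot* $P^K_{n,s}$. Given the types, its weights are independent Poisson variables with means $sK(x_i,x_j)/n$. For $K\in\mathcal K$ and $s=2m/n$, both kinds of snapshot can be generated from one sequence of messages. They then differ by $o(m)$ expected edits. Define
$$D_n(K,K';s)=\tfrac1n\times\text{the edit distance between }P^K_{n,s}\text{ and }P^{K'}_{n,s}.$$

## 3. Properties of the Edit Distance

In this section all kernels are bounded by $b$.

**Claim 1.** *(a) The pseudometric $D_n(K,K';s)$ is nondecreasing and Lipschitz in $s$, and is at most $s\|K-K'\|_1$. It does not increase when the same positive constant is added to both kernels.*

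*(b) For bounded $s$, every Lipschitz statistic $S$ satisfies $\log Ee^{\lambda(S-ES)}\le Cn\lambda^2$ for $|\lambda|\le1$.*

*Proof.* For (a), thin the common messages of two coupled graphs together, couple Poisson variables monotonically, and add the same uniform messages to both graphs, respectively.

For (b), condition on the types. A function of a Poisson process of total intensity $\Lambda$ that changes by at most one per point has centered log moment generating function at most $\Lambda(e^{|\lambda|}-1-|\lambda|)$ [12]. Here $\Lambda=O(n)$. The conditional mean changes by $O(1)$ when one type changes, so the bounded differences inequality finishes the proof. $\square$

For $q\ge2$, define
$$\|\Delta\|_{[q]}=\sup\iint\Delta(x,y)\,T(c(x),c'(y))\,dx\,dy,$$
where $c,c'$ map $[0,1]$ to $\{1,\dots,q\}$ and $|T|\le1$. This is at most $q^2$ times the cut norm. The next claim says that a snapshot of degree $s$ resolves only $e^{O(s)}$ classes of nodes.

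**Claim 2.** *With $C$ depending only on $b$,*
$$D_n(K,K';s)/s\le\|K-K'\|_{[q]}+C\exp(-qe^{-bs})+Cs/n .$$

*Proof.* Put $\Delta=K-K'$. Under the kernel $K'+t\Delta$, a Lipschitz $S$ satisfies
$$\frac{d}{dt}ES=\frac sn\sum_{i<j}E\big[\Delta(x_i,x_j)\,(S(G+ij)-S(G))\big].$$
Fix $i,j$. Deleting any existing messages between them changes the corresponding expectation by $O(s/n)$. Condition on all other types and on the messages among the other nodes. The increment of $S$ is now a $[-1,1]$-valued function of the stars $Y_i,Y_j$ of messages at $i$ and $j$. The pairs $(x_i,Y_i)$ and $(x_j,Y_j)$ are independent.

Given $x_i$, the star $Y_i$ has density at most $e^{bs}$ relative to the star of the constant kernel $b$. Generate it by rejection sampling from $q$ reference stars, as in [13]. This fails with probability at most $\exp(-qe^{-bs})$. Given the reference stars and the uniform variables, the accepted index is a function $c(x_i)$. Treating $j$ in the same way gives the bound. $\square$

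Kernels bounded by $b$, taken up to rearrangement, form a compact space in the cut distance [14]. For fixed $s$, Claim 2 gives
$$K_k\to K\text{ in cut distance and }n_k\to\infty\quad\Longrightarrow\quad D_{n_k}(K_k,K;s)\to0.\tag{1}$$

## 4. Network Statistics

We now study statistics of the posterior distribution of the types and show that their limits do not depend on the node count. In this section $1/b\le K\le b$, the mean of $K$ is arbitrary, and $s$ is bounded.

### 4.1 Pins and Probes

Let $Z$ be the likelihood ratio of $P^K_{n,s}$ against the constant kernel $1$. One edit changes $\log Z$ by at most $\log b$. For two such kernels, with laws $P$ and $P'$, the sum of the two relative entropies is $(E_P-E_{P'})\log(Z/Z')$. It follows that
$$\mathrm{KL}(P\|P')\le CnD_n,\qquad |E_P\log Z-E_{P'}\log Z'|\le CnD_n.\tag{2}$$

We use two kinds of auxiliary observation.

- A *probe* with profile $g:[0,1]\to[1/b,b]$ observes at each node $i$ a Poisson process of rate $g(x_i)$ for a time $u$. Probes are included in $Z$, with reference rate one.
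- A *pin* reveals the type of a node. Each node has a Poisson clock of rate one and is pinned if it rings before time $h$. Then $Z$ is the likelihood ratio conditional on the pins. Unless it is fixed, $h$ is uniform on $[0,\bar h]$.

The *belief* $\mu_i$ is the posterior law of $x_i$. We need three standard facts. They also hold when the nodes are divided into known groups with different bounded rates between groups. Let $N$ be the total node count.

**(F1)** Given $h$, $\log Z$ satisfies Claim 1(b). Pins change its mean by $O(hN)$. Indeed, revealing or changing one pinned type changes $\log Z$ by at most $C(1+k)$, where $k$ counts the observations at that node. The proof of Claim 1 therefore applies.

**(F2)** Suppose that further Poisson processes with rates $\psi_c(x)\in[1/b,b]$ are observed for a time $u$. A point of process $c$ multiplies $Z$ by $\langle\psi_c\rangle$ and moves $\langle Y\rangle$ by $\mathrm{Cov}(Y,\psi_c)/\langle\psi_c\rangle$. Hence $\log Z$ has drift $\sum_c\varphi(\langle\psi_c\rangle)$, its martingale part has variance $O(u)$ per process, and
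$$\frac d{du}E\langle Y\rangle^2=\sum_cE\frac{\mathrm{Cov}(Y,\psi_c)^2}{\langle\psi_c\rangle}.$$

**(F3)** For bounded functions $Y(x_1,\dots,x_N)$ and $g$,
$$E\operatorname{avg}_j\mathrm{Cov}(Y,g(x_j))^2\le\|Y\|_\infty^2\|g\|_\infty^2/(\bar hN).$$
This is the pinning lemma [15, 16]. It follows by integrating $\frac d{dh}E\langle Y\rangle^2=\sum_jE\operatorname{Var}\langle Y\mid x_j\rangle$.

For a set $A$ of at least $N/3$ nodes, put $\Psi_A(g)=\operatorname{avg}_{i\in A}\varphi(\langle g(x_i)\rangle)$. The next claim is a quantitative relative of the concentration results in [17].

**Claim 3.** *Let $0<\delta\le1$. Let $\sigma$ bound the mean absolute deviation of $\log Z$ given $h$, both with and without an extra probe $g$ on $A$ for time $\delta$. Then*
$$E\big|\Psi_A(g)-E[\Psi_A(g)\mid h]\big|\le C\Big(\frac{\sigma}{\delta N}+\frac1{\sqrt{\delta N}}+\sqrt{\delta/\bar h}\Big).$$

*Proof.* Divide the increase in $\log Z$ caused by the extra probe by $\delta|A|$. Given $h$, the result has mean absolute deviation $O(\sigma/(\delta N))$. By (F2) it equals the time average of $\Psi_A(g)$, up to $O((\delta N)^{-1/2})$.

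The probe can be generated from the clock rings in $[h,h+b\delta]$ by keeping each ring with probability $g(x_i)/b$. It therefore moves $\langle g(x_i)\rangle$, in mean square averaged over $A$, by at most $U(h+b\delta)-U(h)$, where $U(h)=E\operatorname{avg}_{A}\langle g(x_i)\rangle^2$. Since $U$ is bounded and nondecreasing, this difference has average $O(\delta/\bar h)$ over $h$. So the time average is within $O(\sqrt{\delta/\bar h})$ of the initial value. $\square$

### 4.2 Size Consistent Posterior Statistics

**Likelihood.** Let $F_n(s,u,g)=n^{-1}E\log Z$, without pins. We interpolate between one large system and several small ones, as in [18, 19, 20]. Those arguments control the sign of the derivative. Here symmetry makes the derivative small.

**Claim 4.** *$F_n(s,u,g)$ converges to a limit $F(s,u,g)$.*

*Proof.* By the argument for (2), $F_n$ is Lipschitz in $(K,g)$ in the $L^1$ norm, uniformly in $n$. We may therefore assume that both are step functions on $q$ cells.

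Take $r\in\{2,3\}$ groups of $n$ nodes. Between groups $A$ and $B$ use the rate
$$\frac sn\Big((1-t)\mathbf 1_{A=B}+\frac tr\Big)K .$$
At $t=0$ this gives $r$ independent systems of size $n$. At $t=1$ it gives one system of size $rn$. Add pins with $\bar h=n^{-1/6}$. By (F2) and (F3),
$$\frac1n\frac d{dt}E\log Z=\frac s2\sum_BE\operatorname{avg}_{j\in B}\Big[\frac1r\sum_A\Psi_A(K\mu_j)-\Psi_B(K\mu_j)\Big]+O((\bar hn)^{-1/2}).$$

For a fixed profile $f$, symmetry makes $E[\Psi_A(f)\mid h]$ the same for all groups. Claim 3 with $\sigma=O(\sqrt n)$ and $\delta=n^{-1/3}$ gives $E|\Psi_A(f)-\Psi_B(f)|\le Cn^{-1/12}$. The profiles $K\mu_j$ lie in a $q$-dimensional cube, on which $\Psi_A$ is Lipschitz. An $\varepsilon$-net of the cube bounds the derivative by $O(\varepsilon+\varepsilon^{-q}n^{-1/12})$. Removing the pins, we obtain $|F_{rn}-F_n|=O(n^{-c})$ for some $c>0$.

Summing gives $|F_{2^i3^jn}-F_n|=O(n^{-c})$ uniformly in $i,j$. Deleting nodes and adjusting the rate shows that $|F_{N'}-F_N|\le C(N'/N-1)$ for $N\le N'\le2N$. Ratios of consecutive numbers of the form $2^i3^j$ tend to one. Hence $\limsup_N|F_N-F_n|=O(n^{-c})$, and the sequence is Cauchy. $\square$

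We write $F(s)$ when $u=0$. By (F2) and Jensen's inequality, $F$ is convex in $s$ and in $u$ separately.

**Belief Distribution.** Let $\pi_n$ be the empirical distribution of the beliefs. It is an element of the compact space of laws on probability measures on $[0,1]$. Let $\mathrm{dist}$ metrize this space.

Call laws $R_n$ on graphs *near* $K$ if $\mathrm{KL}(R_n\|P^K_{n,s})=o(n)$. Under such a law we draw the types from the $K$-posterior given the graph, and generate pins and probes from these types.

**Claim 5.** *There is $\pi=\pi_s$ such that, under any laws near $K$,*
$$\lim_{\bar h\downarrow0}\ \limsup_nE\,\mathrm{dist}(\pi_n,\pi)=0 .$$

*Proof.* Adding the types, pins and probes leaves the relative entropy unchanged. By (F1) and the Donsker–Varadhan inequality, $\log Z$ is within $o(n)$, in mean absolute value, of its mean under the true model.

Let $Q_n(h)=E[\Psi(g)\mid h]$, averaging over all nodes. By (F2), Jensen's inequality and the simulation of probes by pins, a probe of length $u$ raises $n^{-1}E\log Z$ by an amount between $uQ_n(h)$ and $uQ_n(h+bu)$. Let $\psi(g)$ be the right derivative of $F(s,\cdot,g)$ at zero. For $h>0$ we get
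$$\psi(g)\le\liminf_nQ_n(h)\le\limsup_nQ_n(h)\le\frac{F(s,\sqrt h,g)-F(s)+Ch}{\sqrt h}.$$
Together with Claim 3, this shows that $\Psi(g)\to\psi(g)$ in the stated double limit.

The numbers $\int\varphi(\mu(g))\,\pi(d\mu)$, for continuous profiles $g$, determine $\pi$. Indeed, expanding at $g=1+\varepsilon g_0$ gives the moments of $\mu(g_0)$ of order at least two, and replacing $g_0$ by $g_0+1$ gives the first. Compactness finishes the proof. $\square$

From now on $\bar h=\bar h_n\to0$ so slowly that $n\bar h_n\to\infty$ and the convergence in Claim 5 holds at all node counts above $n/2$.

An unpinned node with $k$ messages has posterior density at most $C^{k+1}$, and a similar bound holds for joint densities. On measures with bounded density, weak convergence implies convergence of integrals of bounded measurable functions. We will pass to limits in such integrals without comment. In particular, $\pi$ is a law on densities $\nu$, its mean is the constant $1$, and $\|\nu\|_\infty$ has all moments.

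**Neighborhoods.** Put $\omega=e^{-sK1}$ and
$$\Gamma(f_1,\dots,f_k)=\frac{\omega\prod_jf_j}{\int\omega\prod_jf_j}.$$

A *standard tree* of a given depth is generated as follows. The root $o$ has a uniform type. The children of a node of type $x$ form a Poisson process with intensity $sK(x,y)\,dy$. A node of type $x$ at the last level receives a density drawn from $\nu(x)\pi(d\nu)$. The types are then hidden.

The belief about a node $v$ based on its own branch satisfies
$$\nu_v=\Gamma(f_w:w\text{ a child of }v),\qquad f_w=K\nu_w .$$
Integrating out the types shows that a standard tree consists of a root joined to $k$ independent standard trees of one level less, with weight
$$\frac{s^k}{k!}\int\omega\prod_{j\le k}K\nu_j.\tag{3}$$

**Claim 6.** *Under $P^K_{n,s}$, the neighborhoods of any fixed depth of two random nodes, together with the joint posterior of their types, converge in law to two independent standard trees with the product posterior.*

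*Proof.* This is the usual cavity argument [16]. Fix the two tree shapes and their node labels. Let $I$ be their interior nodes, which are unpinned with probability $1-o(1)$.

Given the types, the messages meeting $I$ are independent of $G-I$. They form the prescribed trees with probability
$$(1+o(1))\prod_{vw}\frac{sK(x_v,x_w)}n\prod_{v\in I}\exp\Big(-\frac sn\sum_jK(x_v,x_j)\Big).$$
Each exponential converges in $L^1$ to $\omega(x_v)$.

The law of $G-I$ is within $o(1)$ of $P^K_{n-|I|,s}$ in total variation. By (F3) and Claim 5, its posterior at finitely many random nodes converges to a product of independent draws from $\pi$. Bayes' rule and a sum over the labels now give the weights (3) and the tree posterior. These weights have total mass one, so all other neighborhoods have vanishing probability. $\square$

In particular, $\nu_o$ has law $\pi$. Standard trees of different depths are therefore consistent.

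Let $\mathcal H$ be the closed linear span of the support of $\pi$ in $L^2$. By (3), this support is the closure of the set of all $\Gamma(K\nu_1,\dots,K\nu_k)$ with $\nu_j\in\operatorname{supp}\pi$. Also $K1=\int K\nu\,\pi(d\nu)$. Hence $\mathcal H$ is the $L^2$ space of the $\sigma$-field generated by the functions $K\nu$, and $K\mathcal H\subset\mathcal H$.

**Definition 4.1.** The *signature* of $K$ at $s$ is the triple $(\mathcal H,K|_{\mathcal H},\pi)$, up to isomorphism of the underlying probability spaces.

By (3), the signature determines the law of the standard tree and all its beliefs.

**Predictors.** Choose a uniform pair $i\ne j$, a Poisson variable $k$ of mean $s$, and uniform nodes $i_1,\dots,i_k$. The predictive ratios for one more message and for one more node are
$$R_E=\langle K(x_i,x_j)\rangle,\qquad R_V=\Big\langle\int e^{-\frac sn\sum_{v}(K(y,x_v)-1)}\prod_{l\le k}K(y,x_{i_l})\,dy\Big\rangle .$$
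Let $R_E^\circ,R_V^\circ$ be their versions without pins. These are the conditional means of $R_E,R_V$ given the graph and the indices. All four ratios lie between $C^{-k-1}$ and $C^{k+1}$.

Under laws near $K$, (F3) and Claim 5 show that $n^{-1}\sum_vK(y,x_v)$ concentrates at $K1(y)$. They also give, in probability,
$$R_E-(\mu_i,K\mu_j)\to0,\qquad R_V-e^s\int\omega\prod_lK\mu_{i_l}\to0.\tag{4}$$
Thus $E\varphi(R_E)\to B_E$ and $E\varphi(R_V)\to B_V$, where, for independent $\nu_l\sim\pi$,
$$B_E=E\varphi\big((\nu_1,K\nu_2)\big),\qquad B_V=E\varphi\Big(e^s\int\omega\prod_{l\le k}K\nu_l\Big).$$

**Claim 7.** *Suppose that $F$ is differentiable at $s$. Then $B_E=2F'(s)$ and $B_V=F(s)+sF'(s)$. Under $P^K_{n,s}$ these are also the limits of $E\varphi(R_E^\circ)$ and $E\varphi(R_V^\circ)$. In particular,*
$$F(s)=B_V-\tfrac s2B_E.\tag{5}$$

Dominguez and Mourrat [21] obtained a representation of this kind for block models, assuming that the limit exists.

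*Proof.* Let $L(n,\rho)=E\log Z$ at rate $\rho K$. At $\rho=s/n$,
$$\partial_\rho L=\tbinom n2E\varphi(R_E^\circ),\qquad L(n+1,\rho)-L(n,\rho)=E\varphi(R_V^\circ).$$
By convexity and data processing, each quantity is nondecreasing in its own direction. The same holds with pins on the first $n$ nodes, and these change $L$ by $o(n)$.

In each direction, therefore, a backward difference quotient is at most the unpinned quantity. That is at most the pinned quantity, which is at most a forward difference quotient plus a negligible error. Take steps of relative size $\delta$, and let $n\to\infty$ and then $\delta\to0$. Since $L(n,\lambda s/n)/n\to F(\lambda s)$ and $L(\lfloor\lambda n\rfloor,s/n)/n\to\lambda F(\lambda s)$, the claim follows. $\square$

**Sensitivity.** In a standard tree, let $J_w$ be the derivative of $f_o$ with respect to $f_w$. Write $|w|$ for the depth of $w$. With Hilbert–Schmidt norms taken on $\mathcal H$, define
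$$\chi_t=E\sum_{|w|=t}\|\nu_w\|_\infty^2\,\|J_wK\|_{HS}^2 .$$

**Claim 8.** *For almost every $s$, $\chi_t\to0$ as $t\to\infty$.*

*Proof.* Put $C_vu=\mathrm{Cov}(K(\cdot,x_o),u(x_v))$, and
$$\alpha_t=E\sum_{|v|=t}\int\|C_vK\nu\|^2\,\pi(d\nu),\qquad\beta_t=E\sum_{|v|=t}\|C_vK\|_{HS}^2 .$$

In the finite graph, (F2) gives
$$\frac d{ds}E\operatorname{avg}_i\|K\mu_i\|^2\ge\frac1{2b}E\operatorname{avg}_{i,l}\sum_{j\ne l}\big\|\mathrm{Cov}\big(K(\cdot,x_i),K(x_j,x_l)\big)\big\|^2 .$$
The left side has integral at most $b^2$. By dominated convergence in Claim 5, one choice of $\bar h_n$ works for almost every $s$ along a subsequence. Restrict $j$ to a neighborhood of $i$, and apply Claim 6 and Fatou's lemma. This gives $\sum_t\alpha_t<\infty$ for almost every $s$.

Let $w$ be a child of $v$, and let a minus sign refer to the tree with the branch of $w$ removed. Then $f_o=\langle K(\cdot,x_o)f_w(x_v)\rangle_-/\langle f_w(x_v)\rangle_-$, so
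$$J_wu=\frac{\langle f_w(x_v)\rangle_-\,C_v^-u-\langle u(x_v)\rangle_-\,C_v^-f_w}{\langle f_w(x_v)\rangle_-^2}.$$
Since $f_w=K\nu_w$, we get $\|J_wK\|_{HS}\le C\|\nu_w\|_\infty\|C_v^-K\|_{HS}$. The branches at $v$ form a Poisson process whose intensity is at most $sb$ times the standard law. Mecke's formula therefore gives $\chi_{t+1}\le C\beta_t$.

Tilting $\nu_w$ by $1+\varepsilon u$ shows that $C_wu=J_wK(\nu_wu)$. The compact operator $\Sigma=\int\nu\otimes\nu\,\pi(d\nu)$ is injective on $\mathcal H$. The projection $P$ onto finitely many of its eigenvectors therefore satisfies $P\le C_P\Sigma$. Splitting along $P$ gives
$$\beta_t\le C_P\alpha_t+\|K(I-P)\|_{HS}^2\,\chi_t .$$
For $P$ of large enough rank, $\chi_{t+1}\le C_P'\alpha_t+\chi_t/2$. Since $\chi_1\le C\beta_0<\infty$ and $\alpha_t\to0$, the claim follows. $\square$

We will use this in the following form. Let $\mathrm{clip}$ truncate a function to $[1/(2b),2b]$. At every node $w$ of depth $t+1$, replace $f_w$ by $\mathrm{clip}(f_w+\eta Kz_w)$, where the $z_w$ are independent Gaussian white noises on $\mathcal H$. Here $Kz_w\in\mathcal H$, because $K$ is Hilbert–Schmidt. Recompute the beliefs upward to obtain $\hat\nu_o$. Then
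$$\limsup_{\eta\to0}\eta^{-2}E\|\hat\nu_o-\nu_o\|^2\le C\chi_t.\tag{6}$$

To see this, note that at a child of the root the first-order change is $\eta\sum_wJ_wKz_w$, with derivatives taken in that child's branch. Its mean square is $\eta^2\sum_w\|J_wK\|_{HS}^2$. On clipped inputs, $\Gamma$ with $k$ arguments is Lipschitz with constant $C^{k+1}$. The weights (3) make these constants, and their products along paths, square integrable. Dominated convergence gives (6).

## 5. Size Consistency of Model Equivalence

Call $s$ *regular* for $K$ if $F$ is differentiable at $s$ and $\chi_t\to0$. Almost every $s$ is regular. In the next two claims, both kernels take values in $[1/b,b]$.

**Claim 9.** *If $s$ is regular for $K$ and $K'$ and their signatures at $s$ agree, then $D_n(K,K';s)\to0$.*

We will label the messages with noisy beliefs and show that the labeled graph has nearly the largest entropy allowed by its local frequencies. It is then close to a configuration model that depends only on the signature. This follows Ornstein's idea of finitely determined processes (see [7]). The counting is in the style of Bordenave and Caputo [22].

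*Proof.* **Labels.** Each message has two ends. For an end $e$, let $\mu_e$ be the belief about its node after that message is deleted. The *inputs* of $e$ are the far ends of the other messages at its node.

Choose a finite-dimensional subspace $\mathcal H_0\subset\mathcal H$ spanned by bounded functions, with projection $P_0$. Choose a measurable map $\mathrm{rd}$ from $\mathcal H_0$ to a finite set of clipped functions in $\mathcal H$, each attained on a set of positive measure. With independent standard Gaussians $z_e\in\mathcal H_0$, put
$$\ell_e^0=\mathrm{rd}(P_0\mu_e+\eta z_e),\qquad\ell_e^{j+1}=K\Gamma(\ell^j_{e'}:e'\text{ an input of }e)\quad(0\le j<t).$$
If $e$ has more than $k_0$ inputs, put $\ell_e^{j+1}=1$ instead. The label $\ell_e=(\ell^0_e,\dots,\ell^t_e)$ lies in a finite alphabet.

Let $\hat\nu_e=\Gamma(\ell^t_{e'}:e'\text{ an input of }e)$. Let $p(\cdot\mid\text{input labels})$ be the law of the label when $\hat\nu_e$ is used in place of $\mu_e$.

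As $\mathcal H_0\uparrow\mathcal H$, $\mathrm{rd}\to\mathrm{clip}\circ K$ and $k_0\to\infty$, this construction on the tree converges to the one in (6). Given $\varepsilon>0$, we can therefore choose $t$, then $\eta\le\varepsilon$, and then the remaining parameters, so that on a standard tree
$$E\|\hat\nu_o-\nu_o\|^2\le\varepsilon\eta^2,\qquad E\|\ell^0_o-K\nu_o\|\le C\varepsilon.\tag{7}$$
We make the same choices for $K$ and $K'$.

The *color* of an end is the pair $(a,a')$ consisting of its own label and the opposite label. The *star* of a node is the multiset of colors at it. By Claim 6, the frequencies of stars converge in probability, with the same limit for both kernels.

By (3), the two branches on either side of an end have intensity $s(\nu_1,K\nu_2)$ per node, relative to two independent standard trees. Let $\varrho$ be the law of the root label of a standard tree. Let $\gamma(a,a')$ be the conditional mean of $(\nu_1,K\nu_2)$ given the two labels. The number $N_{aa'}$ of ends of color $(a,a')$ then satisfies
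$$N_{aa'}/n\to s\varrho(a)\varrho(a')\gamma(a,a').\tag{8}$$

Conditioning on the pins can only lower the entropy of the labels given $G$. Hence
$$E\log\frac{\Pr(\text{labels}\mid G)}{\prod_ep(\ell_e\mid\text{input labels})}\le E\sum_e\log\frac{\Pr(\ell_e^0\mid\mu_e)}{p(\ell_e\mid\text{input labels})}\le C\varepsilon n+o(n).\tag{9}$$
For the last inequality, the summands are bounded, so we may pass to the tree. There $z_e$ is independent of $(\mu_e,\hat\nu_e)$. By data processing, the conditional mean of a summand is at most the Gaussian divergence $\|\mu_e-\hat\nu_e\|^2/(2\eta^2)$. Now apply (7).

**Counting.** List the $m$ messages in random order and with random orientations. Let $\mathbf P$ be the law of the labeled list, so that
$$\mathbf P=Z\,e^{-s(n-1)/2}\frac{(s/2n)^m}{m!}\Pr(\text{labels}\mid G).$$
Let $m_{aa'}$ count the messages with ordered labels $(a,a')$. Then $N_{aa'}=m_{aa'}+m_{a'a}$, and $m_{aa'}=N_{aa'}/2+o(n)$ in probability.

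Let $\tilde\varrho$ be $\varrho$ mixed with an $\varepsilon$ share of the uniform law. For a node $i$ with colors $(a_j,a_j')$, $j\le k$, put
$$H_i=\int\omega\prod_j(a'_j)^0\ \cdot\ \prod_jp\big(a_j\mid(a'_l)_{l\ne j}\big).$$
Sum this expression over all $k$ and all colors, with weights $\frac{s^k}{k!}\prod_j\tilde\varrho(a_j')$. The factors $p$ sum to one, so by (7) the result is
$$\Theta=\int\omega\exp\Big(s\sum_a\tilde\varrho(a)a^0\Big)=1+O(\varepsilon).$$

On labeled lists, with loops allowed, define
$$\mathbf Q=\frac{\prod_iH_i}{\Theta^n\,m!}\prod_{a,a'}\frac{(s\tilde\varrho(a'))^{N_{aa'}}\;m_{aa'}!}{N_{aa'}!\,(m_{aa'}+2)^2}.$$
This measure has total mass at most one. Indeed, fix the sequence of labels. By the multinomial theorem, the sum of $\prod_iH_i$ over assignments of ends to nodes is at most $\Theta^n\prod N_{aa'}!\,(s\tilde\varrho(a'))^{-N_{aa'}}$. There are $m!/\prod m_{aa'}!$ label sequences with given counts, and $\sum_{k\ge0}(k+2)^{-2}<1$.

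We now evaluate the limit of $n^{-1}E\log(\mathbf P/\mathbf Q)$ term by term. Poisson tails give the required uniform integrability.

- The factor $Z$ contributes $F(s)$.
- The label probabilities and $\Theta$ contribute at most $C\varepsilon$, by (9).
- The integrals in the $H_i$ contribute $s-B_V+O(\varepsilon)$. This uses (7) and the identity $B_V=E\log\big(e^s\int\omega\prod K\nu_j\big)$ under the weights (3).
- In the remaining factors, the terms in $\log n$ cancel because $\sum N_{aa'}=2m$. By Stirling's formula and (8), these factors contribute at most
$$-s+\frac s2\sum_{a,a'}\varrho(a)\varrho(a')\varphi(\gamma(a,a'))+C\varepsilon\le-s+\frac s2B_E+C\varepsilon ,$$
where the inequality is Jensen's.

By (5), the total is at most $C\varepsilon$.

**Coupling.** Let $\tilde{\mathbf P}$ be obtained from $\mathbf P$ by uniformly permuting the node assignments among the ends of each color. This preserves every star, so both $\tilde{\mathbf P}$ and $\mathbf Q$ are constant on the orbits of these permutations. Therefore $E_{\mathbf P}\log(\tilde{\mathbf P}/\mathbf Q)=E_{\tilde{\mathbf P}}\log(\tilde{\mathbf P}/\mathbf Q)\ge0$, and
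$$\mathrm{KL}(\mathbf P\|\tilde{\mathbf P})\le E\log(\mathbf P/\mathbf Q)\le C\varepsilon n+o(n).$$

On a uniformly sampled orbit, a Lipschitz statistic is sub-Gaussian with variance parameter $O(m)$. This follows from Azuma's inequality by revealing the permutations one entry at a time. We now pass from entropy to transport, as in [23]. The Donsker–Varadhan inequality on each orbit, followed by Cauchy–Schwarz, bounds the edit distance between the two graph laws by $C\sqrt\varepsilon\,n+o(n)$.

Given its stars, $\tilde{\mathbf P}$ matches the ends of color $(a,a')$ uniformly with those of color $(a',a)$. It is also invariant under relabeling of the nodes. Since $K$ and $K'$ have the same limiting star frequencies, their stars can be coupled to agree apart from $o(n)$ ends. Uniform matchings on two such sets of ends can be coupled to differ in $o(n)$ pairs, by removing surplus ends in pairs and rejoining their partners. Hence $\limsup_nD_n\le C\sqrt\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

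**Claim 10.** *If $\liminf_nD_n(K,K';d)=0$, then $K$ and $K'$ have the same signature at almost every $s<d$.*

*Proof.* By (2) and Claims 1 and 4, the kernels have the same function $F$ on $[0,d]$.

**The predictors agree.** Let $I(l,\rho)$ be the relative entropy between the two models with $l$ nodes and rates $\rho K$ and $\rho K'$. It is nondecreasing in both arguments. Along a subsequence, $I(n,d/n)=o(n)$.

Use primes for quantities computed from $K'$, and draw the graph from $K$. For $*\in\{E,V\}$, put $\epsilon_*=E[R_*'^\circ\varphi(R_*^\circ/R_*'^\circ)]$. The chain rule gives $\partial_\rho I=\binom l2\epsilon_E$ and $I(l+1,\rho)-I(l,\rho)=\epsilon_V$. Hence
$$\sum_{n/2\le l<n}\int_0^{d/n}(\epsilon_E+\epsilon_V)\,d\rho\to0 .$$
Substitute $\rho=s/l$ and apply Fatou's lemma. For almost every $s<d$ we obtain sizes $l\to\infty$ at which $P^K_{l,s}$ is near $K'$ and $R_*^\circ-R_*'^\circ\to0$ in probability. Fix such an $s$ at which $F$ is differentiable.

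On the same graph, draw one set of pins from each posterior. By (4) and Claim 7, the quantities $E\varphi(R_*)$, $E\varphi(R'_*)$ and $E\varphi(R_*^\circ)$ have the same limit. So does $E\varphi(R_*'^\circ)$, since $R_*^\circ-R_*'^\circ\to0$. The unpinned ratios are conditional means of the pinned ones, and $\varphi$ is strictly convex. It follows that $R_*-R_*'\to0$ in probability.

Choose typical realizations, and let $\Pi$ be a limit of the empirical laws of the pairs $(\mu_i,\mu_i')$. Its marginals are $\pi$ and $\pi'$. By (4), for every $k\ge0$ and almost all independent pairs drawn from $\Pi$,
$$(\nu_1,K\nu_2)=(\nu_1',K'\nu_2'),\qquad\int\omega\prod_{j\le k}K\nu_j=\int\omega'\prod_{j\le k}K'\nu_j'.\tag{10}$$
By continuity, (10) holds throughout the support of $\Pi$ in $L^2\times L^2$.

**The signatures agree.** Take a dense sequence $(\nu_j,\nu_j')$ in that support. Consider the maps $x\mapsto(K\nu_j(x))_j$ and $x\mapsto(K'\nu'_j(x))_j$ into $[1/b,b]^{\mathbb N}$. By (10), they send $\omega\,dx$ and $\omega'\,dx$ to measures with the same moments, hence to the same measure.

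For every $(\nu,\nu')$ in the support, $K\nu$ and $K'\nu'$ are the same function on this space. Averaging over $\Pi$ gives $K1=K'1$, and so $\omega=\omega'$. Thus both maps send Lebesgue measure to one measure $\lambda$. We may identify both $\mathcal H$ and $\mathcal H'$ with $L^2(\lambda)$. Since $K\nu$ and $K'\nu'$ have the same law, (3) gives $\pi=\pi'$.

Finally, for $u\in\mathcal H$ and $(\nu,\nu')$ in the support,
$$(\nu,Ku)=(K\nu,u)=(K'\nu',u)=(\nu',K'u)=(\nu,K'u).$$
The last equality uses the first identity in (10), since the functions $K'\nu_2'$ span a dense subset of $K'\mathcal H$. The densities $\nu$ span a dense subset of $\mathcal H$, so $K=K'$ on $\mathcal H$. $\square$

**Theorem 5.1. Equivalence Does Not Depend on the Node Count.** *For any bounded kernels $K,K'$ and any $d>0$,*
$$\liminf_nD_n(K,K';d)=0\quad\Longrightarrow\quad\lim_nD_n(K,K';d)=0 .$$

*Proof.* Add a constant $c>0$ to both kernels, and enlarge $b$ accordingly. This preserves the hypothesis. Claims 9 and 10 give $D_n(K+c,K'+c;s)\to0$ for almost every $s<d$. Let $s\uparrow d$ and then $c\downarrow0$, using Claim 1(a). $\square$

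## 6. Resizing Process

### 6.1 Resizable Sizes

**Theorem 6.1. Resizing at Bounded Degree.** *If $d'$ is bounded and $d'\le d+o(1)$, then $(n,m)$ is Resizable to $(n',m')$, whatever the relative growth of $n$ and $n'$.*

*More precisely, fix $s>0$. There is an estimator $\hat K\in\mathcal K$, based on a snapshot of degree at least $s-o(1)$, such that for every sequence $N_n\to\infty$,*
$$\sup_{K\in\mathcal K}E\sup_{n'\ge N_n}D_{n'}(\hat K,K;s)\to0 .$$

*Proof.* Thin the messages to obtain a graph $G$ within $o(n)$ expected edits of $P^K_{n,s}$. We use a minimum distance estimator in the manner of Yatracos [24].

Fix $\delta>0$. By compactness and Claim 2, there are $K_1,\dots,K_J\in\mathcal K$ that form a $\delta$-net for $D_n$ at all large $n$. For each pair $k,l$, choose a Lipschitz statistic $S_{kl}$ whose means under $K_k$ and $K_l$ differ by at least $nD_n(K_k,K_l;s)-1$. Let $\hat K$ be the $K_j$ that minimizes
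$$\max_{k,l}|S_{kl}(G)-E_{K_j}S_{kl}| .$$
By Claim 1(b), the net point nearest to $K$ scores at most $\delta n+o(n)$ with probability tending to one, uniformly in $K$. On this event $D_n(\hat K,K;s)\le3\delta+o(1)$. Letting $\delta\to0$ slowly, we get $D_n(\hat K,K;s)\to0$ in probability, uniformly in $K$.

Suppose that the displayed conclusion fails. Then there are kernels $A_k,A_k'\in\mathcal K$ and sizes $n_k,n_k'\to\infty$ with
$$D_{n_k}(A_k,A_k';s)\to0,\qquad D_{n_k'}(A_k,A_k';s)\ge\varepsilon>0 .$$
Pass to cut limits $A$ and $A'$. By (1), $D_n(A,A';s)$ has lower limit zero and upper limit at least $\varepsilon$. This contradicts Theorem 5.1.

For the first assertion it suffices to treat subsequences on which $d'\to s$. On such a subsequence, output a snapshot drawn from $\hat K$. $\square$

The estimate $\hat K$ need not be close to $K$. The theorem says that whatever it gets wrong stays invisible at every large node count.

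**Theorem 6.2. Resizing at Growing Degree.** *If $d'=o(\min\{d,\log n\})$, then $(n,m)$ is Resizable to $(n',m')$.*

*Proof.* Fix $\varepsilon>0$ and put $q=\lceil e^{bd'}/\varepsilon\rceil$, so that $\log q=o(\min\{d,\log n\})$. For a function $\Delta$, write $\Delta[x]$ for the matrix $(\Delta(x_i,x_j))$ with zero diagonal, viewed as a step function.

Let $W$ be the observed weight matrix. On $n\times n$ matrices, the norm $\|\cdot\|_{[q]}$ is a maximum over at most $q^{2n}2^{q^2}=e^{o(m)}$ tests. Hoeffding's inequality for the $m$ messages gives
$$\big\|\tfrac{n^2}{2m}W-K[x]\big\|_{[q]}\to0\quad\text{in probability}.$$
Let $\hat K$ be a symmetric matrix with entries in $[0,b]$ that is nearest to $\frac{n^2}{2m}W$ in this norm. Then $\|\hat K-K[x]\|_{[q]}\to0$ in probability as well.

The energy increment argument of [25] gives a step kernel $K_0$ with $\|K-K_0\|_{[q]}\le\varepsilon$. Each refinement multiplies the number of cells by at most $q^2$ and raises $\|K_0\|^2$ by at least $\varepsilon^2$. So $K_0$ has $n^{o(1)}$ cells. Their sample frequencies are accurate in $\ell^1$, and hence $K_0[x]$ is within $o(1)$ of a rearrangement of $K_0$ in $L^1$.

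We next show that, for $|\Delta|\le b$,
$$E\|\Delta[x]\|_{[q]}\le\|\Delta\|_{[q]}+Cq/\sqrt n.\tag{11}$$
Averaging over random splits of the nodes into two halves reduces this to independent samples of rows and columns. After sampling only the columns, the norm is a supremum of empirical means of functions
$$y\mapsto\max_{l\le q}\int\Delta(x,y)T(c(x),l)\,dx .$$
Each is a maximum of $q$ linear functionals of norm at most one, applied to $\Delta(\cdot,y)\in L^2$. The Rademacher complexity of a class of maxima is at most the sum of the complexities [26], which here is $O(q/\sqrt n)$. Sampling the rows costs the same, and (11) follows.

Apply (11) to $K-K_0$. Claims 1 and 2, used along the chain $\hat K,\ K[x],\ K_0[x],\ K_0,\ K$, give
$$E\,D_{n'}(\hat K,K;d')\le(C\varepsilon+o(1))\,d'$$
uniformly in $K$. Output a Poisson snapshot from $\hat K$, and let $\varepsilon\to0$ slowly. $\square$

### 6.2 Sizes That Are Not Resizable

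**Theorem 6.3. The Degree Cannot Be Raised.** *If $d\to d_0$ and $d'\to d_0'$ with $\max\{d_0,1\}<d_0'<\infty$, then $(n,m)$ is not Resizable to $(n',m')$.*

*Proof.* Let $K(x,y)=1+\theta\tau(x)\tau(y)$, where $\tau=\pm1$ on the two halves of $[0,1]$. Choose $0<\theta<1$ and $s_0,s_1$ with $d_0<s_0<\theta^{-2}<s_1<d_0'$.

At rate $s_0$, the second moment computation of [9] gives, with independent uniform signs $\xi_i$,
$$E_{P^1}Z^2\le E\exp\Big(\frac{s_0\theta^2}{2n}\Big(\sum_i\xi_i\Big)^2\Big)\le(1-s_0\theta^2)^{-1/2}.$$
With high probability the source snapshot can be extracted from this Poisson snapshot. So any event for the output that has probability $o(1)$ under the constant kernel also has probability $o(1)$ under $K$.

Since $s_1\theta^2>1$, there is an estimator at rate $s_1$ with $|\operatorname{avg}_i\hat\tau_i\tau(x_i)|\ge c>0$ with high probability [27, 28]. By Cauchy–Schwarz, $E\operatorname{avg}_{i,j}\langle\tau(x_i)\tau(x_j)\rangle^2$ is bounded below. By (F2) and convexity, so is $\partial_sF_{n'}$ on $[s_1,d_0']$. Then (2) shows that $D_{n'}(K,1;d_0')$ is bounded below.

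Some Lipschitz statistic therefore has means under the two target laws that differ by order $n'$. By Claim 1(b), it would distinguish the two resized outputs with vanishing error. This is a contradiction. $\square$

**Theorem 6.4. Only Thinning Works Above Logarithmic Degree.** *Suppose that $d'/\log(nn')\to\infty$. Then $(n,m)$ is Resizable to $(n',m')$ if and only if*
$$n'\le(1+o(1))\,n\qquad\text{and}\qquad d'/n'\le(1+o(1))\,d/n .$$

*Proof.* If both conditions hold, keep $\min\{n,n'\}$ random nodes. They span at least $(1-o(1))m'$ messages. Discard the excess messages and add isolated nodes if needed.

Otherwise put $\rho=d/n$ and $\rho'=d'/n'$. Pass to a subsequence on which $n'\ge(1+c)n$ or $\rho'\ge(1+c)\rho$, for a fixed $c>0$.

Divide $[0,1]$ into $q=(nn')^3$ equal cells. Let $K=1+\xi$, where $\xi$ is a symmetric array of independent uniform signs on pairs of cells. With high probability the normalized kernel lies in $\mathcal K$, and the nodes within each snapshot occupy distinct cells.

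Give the procedure a Poisson snapshot of rate $(1+c/2)\rho K$, which contains $m$ messages with high probability. If resizing is possible, its output $\hat G$ can be coupled to be within $o(m')$ edits of a Poisson snapshot $G'$ of rate $\rho'K$.

Averaged over $\xi$, the supports of the source and of $G'$ are Erdős–Rényi graphs. Their edge probabilities are asymptotic to $(1+c/2)\rho$ and $\rho'$. Call a pair of cells *seen* if the source has a message on it. We bound the number of edges of $G'$ on seen pairs.

- If $n'\ge(1+c)n$, these edges lie within a set of at most $n$ nodes of $G'$. Chernoff's inequality and a union bound over $2^{n'}$ sets limit their number to $((1+c)^{-2}+o(1))m'$.
- If $\rho'\ge(1+c)\rho$, they correspond to source edges within a set of at most $n'$ nodes. There are $e^{o(m')}$ such sets, so their number is at most $(\frac{1+c/2}{1+c}+o(1))m'$.

Every edge of $G'$ lies on a pair with $\xi=1$. So in either case, with high probability, the nodes of $\hat G$ can be assigned to distinct cells in such a way that $\hat G$ occupies at least $c'm'$ unseen pairs, of which only $o(m')$ have $\xi=-1$.

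Condition on the source, its types and $\hat G$. The unseen signs remain independent, and each equals $-1$ with probability at least $1/2$. A fixed assignment therefore succeeds with probability at most $e^{-c''m'}$. There are only $q^{n'}=e^{o(m')}$ assignments, which is a contradiction. $\square$

## 7. Anomaly Detection Process

Any Lipschitz statistic $S$ can now be corrected for size. Choose a reference size covered by Theorem 6.1 or 6.2, and report the mean of $S/m'$ over resized copies of the snapshot. The result estimates the mean of $S/m'$ at the reference size, with an error that vanishes uniformly in $K$ and $S$.

At bounded degree, a single delta statistic covers all of these comparisons. Define the *Model Edit Distance*
$$\mathrm{MED}_s(K,K')=\limsup_nD_n(K,K';s).$$
Given snapshots $G_1,G_2$ of degree at least $s$, the detector proceeds as follows.

1. Compute $\hat K_1$ and $\hat K_2$ as in Theorem 6.1.
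2. Set $\widehat{\mathrm{MED}}=\mathrm{MED}_s(\hat K_1,\hat K_2)$.
3. Raise an anomaly flag if $\widehat{\mathrm{MED}}$ exceeds a threshold $\kappa$.

**Theorem 7.1. False Positives and False Negatives.** *Let the snapshots come from $K_1,K_2\in\mathcal K$, with node counts tending to infinity at arbitrary rates. Then $E|\widehat{\mathrm{MED}}-\mathrm{MED}_s(K_1,K_2)|\to0$ uniformly. There are thresholds $\kappa\to0$, not depending on the kernels, for which the following hold.*

1. *If $K_1=K_2$, the probability of a flag tends to zero uniformly.*
2. *Fix $K_1$ and $K_2$. Suppose that, along some sequence $N\to\infty$, there are Lipschitz statistics whose means under $P^{K_1}_{N,s}$ and $P^{K_2}_{N,s}$ differ by order $N$. Then the probability of a flag tends to one.*

*Proof.* Since $\mathrm{MED}_s$ is a pseudometric, the error is at most $\mathrm{MED}_s(\hat K_1,K_1)+\mathrm{MED}_s(\hat K_2,K_2)$. By Theorem 6.1 its mean is at most some $\epsilon\to0$ that does not depend on the kernels. Take $\kappa=\sqrt\epsilon$. Markov's inequality gives the first statement. The hypothesis of the second says that $\mathrm{MED}_s(K_1,K_2)>0$, so it follows in the same way. $\square$

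## 8. Conclusions

At bounded degree, the node count can be removed as a confounder from every edit-stable statistic without giving up any degree. The degree cannot be raised to a value above one. Above logarithmic degree, snapshots can be brought to a common size only by discarding data.

These results have three limits. The estimators are not efficient, and Theorem 6.1 gives no rate. Edit distance does not control statistics that depend on a few messages, such as triangle counts at bounded degree. Finally, Theorems 6.2 and 6.4 leave an intermediate range open. In particular, we do not know whether the full degree can be kept whenever $d=o(\log n)$.

## References

[1] T. La Fond, J. Neville, B. Gallagher. Size-consistent statistics for anomaly detection in dynamic networks. arXiv:1608.00712, 2016.

[2] B. van Wijk, C. Stam, A. Daffertshofer. Comparing brain networks of different size and connectivity density using graph theory. *PLoS ONE*, 2010.

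[3] I. Ali. A two-count baseline for change detection on dynamic networks. arXiv:2605.29290, 2026.

[4] J. Leskovec, C. Faloutsos. Sampling from large graphs. *KDD*, 2006.

[5] S. Rozada, Y. Qin, M. Madeira, P. Frossard, A. Ribeiro. DiPhon: Diffusion on graphons for scalable graph generation. arXiv:2607.07232, 2026.

[6] B. Axelrod, S. Garg, V. Sharan, G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

[7] D. Ornstein, B. Weiss. How sampling reveals a process. *Ann. Probab.*, 1990.

[8] O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. *Probab. Theory Related Fields*, 2019.

[9] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[10] B. Bollobás, O. Riordan. Sparse graphs: Metrics and random models. *Random Structures Algorithms*, 2011.

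[11] E. Mossel, A. Sly, Y. Sohn. Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957, 2024.

[12] L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields*, 2000.

[13] P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inform. Theory*, 2010.

[14] L. Lovász, B. Szegedy. Szemerédi's lemma for the analyst. *Geom. Funct. Anal.*, 2007.

[15] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[16] A. Coja-Oghlan, F. Krzakala, W. Perkins, L. Zdeborová. Information-theoretic thresholds from the cavity method. *Adv. Math.*, 2018.

[17] J. Barbier, D. Panchenko. Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 2022.

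[18] F. Guerra, F. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 2002.

[19] M. Bayati, D. Gamarnik, P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.*, 2013.

[20] A. Giurgiu, N. Macris, R. Urbanke. Spatial coupling as a proof technique and three applications. *IEEE Trans. Inform. Theory*, 2016.

[21] T. Dominguez, J.-C. Mourrat. Critical point representation of the mutual information in the sparse stochastic block model. arXiv:2406.15233, 2024.

[22] C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields*, 2015.

[23] K. Marton. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.*, 1996.

[24] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

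[25] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[26] M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd ed. MIT Press, 2018.

[27] L. Massoulié. Community detection thresholds and the weak Ramanujan property. *STOC*, 2014.

[28] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. *Combinatorica*, 2018.
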